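# Generalized Envelope Theorems from the Minors of the Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the Dini derivatives of the value function of a finite dimensional Lipschitz program by multipliers that satisfy averaged equations indexed by the minors of the Jacobian of the data. Clarke's multiplier rule corresponds to the minors of order one. The bounds require compactness assumptions on the optimal solutions but no constraint qualification, and they may be infinite. They imply the stability bounds of Morand, Reffett and Tarafdar, read with joint generalized gradients, and the sharper bounds based on limiting subgradients.

Minors of higher order allow the rank condition on the equality constraints to be replaced by almost everywhere sign conditions. The Dini derivatives are then bounded by essential limits of a ratio of determinants, even if the Jacobian vanishes at the optimum. When the sign conditions are uniform, only local averages of the determinants matter.

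The almost everywhere bounds extend to $q$ continuous equality constraints of Sobolev class $W^{1,q}$, and for $q\ge 2$ this exponent cannot be lowered. We also give an application to dynamic programming.

## 1 Introduction

An envelope theorem computes the effect of a parameter on an optimal value without computing its effect on the optimal choice. In a smooth program the result is a derivative of the Lagrangian. When the constraints determine the choice, Cramer's rule expresses it as a ratio of two determinants.

Equality constraints in economic models often describe an equilibrium or the best response of a follower, and they may have kinks or singular Jacobians. The usual nonsmooth theory averages the Jacobians near the optimum and then solves for the multipliers. It must therefore assume that every averaged matrix has maximal rank. An average of well conditioned matrices can be nearly singular, so the resulting bounds can be very wide.

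Bounds on the Dini derivatives of the value function were given by Gauvin and Dubeau [8] for smooth programs, and by Rockafellar [22] and Clarke [5] for Lipschitz programs. Our starting point is the version in Morand, Reffett and Tarafdar ([18], Theorem 9). Limiting subgradients give sharper estimates under a weaker qualification (see Mordukhovich, Nam and Yen [19]). Directional estimates are obtained under metric subregularity by Bai and Ye [1] and Mao and Ye [16], and under directional Robinson stability by Bai and Ye [2]. Bolte, Pauwels and Traoré [4] treat definable data, again under a qualification. Approximate multipliers, as in Ioffe and Penot [14], need no qualification, but at a singular point they may place no restriction on the shadow price.

In this paper we average determinants as well as matrices. Section 2 defines *balanced* multipliers, which satisfy one averaged equation for each minor that involves the gradient of the Lagrangian. Some of these equations do not contain the multipliers of the equality constraints, so they remain informative when those multipliers are unbounded.

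Section 3 shows that, under compactness assumptions alone, balanced multipliers bound the Dini derivatives (Theorem 8). The Clarke and limiting bounds follow. Two further results go beyond them. If certain combinations of minors have the right signs almost everywhere, the derivatives are bounded by essential limits of Cramer's ratio, with no rank condition at the optimum (Theorem 10). If the signs are uniform, they need only hold on average, and the bounds are ratios of averaged determinants (Theorem 11). Both results allow any number of nonsmooth equality constraints. Example 13 shows that they can give the exact derivative where the estimates cited above are wider or do not apply. We do not claim that they contain the directional results of [1], [2] and [16].

Several ideas are borrowed. We obtain multipliers from a quadratic penalty, as in McShane [17]. Convexifying minors is Ball's polyconvexity [3]. Integrating a Jacobian around a maximum is the argument of Vodop'yanov and Gol'dshtein [24]. Determinants of constant sign appear in the inverse function theorems of Pang and Ralph [20] and Gowda [9], for square systems that are piecewise smooth or semismooth and have nonsingular limiting Jacobians. Multiplier rules that use only the behavior of the data at the optimum, as Theorem 11(a) does, are due to Halkin [10], Ioffe [13] and Ye [25].

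Section 4 treats dynamic programming and Sobolev constraints. The Appendix collects the tools, including the stability result behind Theorem 11.

## 2 Lipschitz programs

Let $A\subset\mathbb R^n$ and $S\subset\mathbb R^m$ be open, and let $(f,g,h):A\times S\to\mathbb R\times\mathbb R^p\times\mathbb R^q$ be locally Lipschitz. The program is:

$$V(s)=\sup_{a\in D(s)}f(a,s),\qquad D(s)=\{a\in A:\ g(a,s)\le 0,\ h(a,s)=0\},\tag{1}$$

with $\sup\emptyset=-\infty$. Its solution set is $A^*(s)$ and its Lagrangian is $L=f-\lambda g-\mu h$.

Fix a state $s$ with $V(s)$ finite and a direction $x\in\mathbb R^m$. We write $z=(a,t)$, $v(t)=V(s+tx)$ and $f(z)=f(a,s+tx)$, and likewise for $g$, $h$ and $L$. The symbol $\nabla$ and the words "almost everywhere" (a.e.) refer to $z\in\mathbb R^{n+1}$ unless another variable is indicated. We set $e=(0,\dots,0,1)$.

Upper bounds require solutions not to escape as the state varies. As in [18], we use the following condition from Clarke [5].

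**Criterion 1** *(Clarke's Hypothesis) There are a compact set $\Lambda\subset A$ and $\varepsilon_0>0$ such that $A^*(s')$ meets $\Lambda$ whenever $|s'-s|<\varepsilon_0$ and $V(s')\ge V(s)-\varepsilon_0$.*

**Lemma 2** *Under Clarke's Hypothesis, if $D^+V(s;x)>-\infty$, there are $t_k\downarrow0$ and $a_k\in A^*(s+t_kx)$ such that $(v(t_k)-v(0))/t_k\to D^+V(s;x)$ and $a_k$ converges to a point of $A^*(s)$.*

**Proof.** Along a sequence realizing $D^+V(s;x)$ we have $\liminf v(t_k)\ge v(0)$. For large $k$ we may therefore take $a_k\in\Lambda$. Any limit point is feasible at $s$ and has payoff at least $v(0)$. ■

### 2.1 Multipliers

We first recall the bounds to be improved. Let $\partial$ denote Clarke's gradient in $(a,s)$, and for $a^*\in A^*(s)$ let:

$$\Theta_{Cl}(a^*)=\{\sigma\cdot x:\ (0,\sigma)\in\partial L(a^*,s,\lambda,\mu),\ \lambda\ge0,\ \lambda g(a^*,s)=0,\ \mu\in\mathbb R^q\}.$$

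The generalized Mangasarian-Fromovitz qualification (GMFCQ) used in [18] requires the generalized Jacobian of $h$ with respect to $a$ to have maximal rank. It also requires a direction that is tangent to the equalities and strictly decreases the active inequalities. We take this Jacobian to be the $a$-columns of the joint one. The GMFCQ then implies:

$$(0,\sigma)\in\partial(-\lambda g-\mu h)(a^*,s),\ \ \lambda\ge0,\ \ \lambda g(a^*,s)=0\ \Longrightarrow\ (\lambda,\mu)=0.\tag{2}$$

Under Clarke's Hypothesis and the GMFCQ at every solution, Theorem 9 of [18] gives:

$$\sup_{a^*\in A^*(s)}\inf\Theta_{Cl}(a^*)\le D_+V(s;x)\le D^+V(s;x)\le\sup_{a^*\in A^*(s)}\sup\Theta_{Cl}(a^*).\tag{3}$$

The *limiting qualification* and the *limiting bounds* are (2) and (3) with limiting supergradients in place of $\partial$.

**Remark 3** *The statement in [18] is written with partial gradients, but its proof uses joint ones, and the joint reading is needed. For the unconstrained objective $\max\{0,\min(a,s)\}-a^2$, the only solution at $s=0$ is $a=0$, and $f(0,\cdot)=0$. Yet $V(s)\ge s-s^2$ for $s>0$.*

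Our multipliers are attached to an open set $U$ of points $z$.

**Definition 4** *A vector $(\lambda,\mu,\theta)\in\mathbb R^p_+\times\mathbb R^q\times\mathbb R$ is a balanced multiplier on $U$ if the following two conditions hold.*

*(i) The vector $\theta e$ is a Fréchet supergradient of $L(\cdot,\lambda,\mu)$ at some point of $U$.*

*(ii) For every $\varepsilon>0$ there are a nonempty open set $E$ with compact closure in $U$, and continuous functions $(\lambda(z),\mu(z),\theta(z))$ on $E$ within $\varepsilon$ of $(\lambda,\mu,\theta)$, with the following properties. Each $\lambda_i(z)$ is nonnegative and vanishes where $g_i(z)\le0$. If the row:*

$$\omega(z)=\nabla f(z)-\lambda(z)\nabla g(z)-\mu(z)\nabla h(z)-\theta(z)e$$

*is appended to the Jacobian $\nabla(f,g,h)(z)$, every minor that uses this row has integral zero over $E$.*

Let $\Theta(U)$ be the set of the components $\theta$ of these multipliers. It shrinks when $U$ does.

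Condition (i) is the familiar approximate multiplier rule. In (ii), the minors of order one say that $\omega$ has mean zero, which in the limit is Clarke's rule. The minors that use all the rows of $\nabla h$ do not depend on $\mu(z)$, and we look at them next.

### 2.2 Oriented constraints

For a set $I$ of columns, let $\nabla_I$ denote the corresponding part of a Jacobian. Given constants $\xi_I$, indexed by the subsets of $\{1,\dots,n+1\}$ with $q+1$ elements, define the *bracket* of a locally Lipschitz function $\phi$ by:

$$[\phi]=\sum_I\xi_I\det\nabla_I(h_1,\dots,h_q,\phi).$$

The bracket is linear in $\nabla\phi$, and $[h_j]=0$ for every $j$. It is therefore a derivative along a field of directions tangent to the equality constraints. The bracket $[t]$ of the last coordinate is a linear combination of the $q\times q$ minors of $\nabla_ah$.

If $n=q$ and $\xi=1$, then $[t]=\det\nabla_ah$, and where this is nonzero:

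$$\frac{[f]}{[t]}=f_t-\nabla_af\,(\nabla_ah)^{-1}h_t.$$

This is the classical shadow price.

**Definition 5** *A bracket is a forward orientation on $U$ if, a.e. on $U$, $[t]>0$ and $[g_i]\le0$ wherever $g_i>0$. It is a backward orientation if, a.e. on $U$, $[t]>0$ and $[g_i]\ge0$ wherever $g_i>0$.*

No positive lower bound on $[t]$ is required. For a square system without inequalities, the definition only asks that $\det\nabla_ah$ have one strict sign a.e.

**Remark 6** *Suppose the data are $C^1$ and satisfy the Mangasarian-Fromovitz qualification at $a^*$. Choose $q$ independent columns of $\nabla_ah$, and a vector $(y,1)$ in the kernel of $\nabla h(a^*,0)$. The determinant of $\nabla(h,\phi)$ along these $q+1$ directions is a bracket. After scaling, it equals $\nabla\phi\cdot(y,1)$ at $(a^*,0)$. It is a forward orientation near that point if $(y,1)$ strictly decreases the active inequalities. Orientations thus generalize the feasible directions of the smooth theory.*

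An orientation carries feasibility from one state to another.

**Proposition 7** *Let $h,\phi_1,\dots,\phi_l$ be locally Lipschitz on $\mathbb R^n\times[0,1]$, with $\phi_1\to\infty$ as $|a|\to\infty$, uniformly in $t$. Suppose that a.e. $[t]>0$, and $[\phi_j]\le0$ wherever $\phi_j>0$. If the system $h=0$, $\phi\le0$ has a solution with $t=0$, it has one with $t=1$. If instead $[\phi_j]\ge0$ wherever $\phi_j>0$, a solution with $t=1$ yields one with $t=0$.*

**Proof.** Let $P=|h|^2+\sum_j(\phi_j^+)^2$, so that $[P]\le0$ a.e. in the first case. If there is no solution with $t=1$, then $2c:=\min P(\cdot,1)>0$.

Put $\Psi=-P-\sigma/t$. Since $P$ vanishes at a point with $t=0$, the set $E=\{\Psi>-c\}$ is nonempty for small $\sigma>0$. Its closure is a compact subset of $\mathbb R^n\times(0,1)$. Lemma 16(i) gives $\int_E[\Psi]=0$, whereas $[\Psi]\ge\sigma[t]/t^2>0$ a.e., a contradiction.

In the second case use $\Psi=-P-\sigma/(1-t)$, whose bracket is negative. ■

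## 3 Generalized Envelope Theorems

### 3.1 Stability Bounds without a Constraint Qualification

Call $C\subset A^*(s)$ *isolated* if it is nonempty and compact and has a neighborhood containing no other optimal solution. For small $r>0$ put:

$$W_r=\{a:\operatorname{dist}(a,C)<r\},\qquad U_r=W_r\times(0,r),$$

and define, in $[-\infty,+\infty]$:

$$\underline\theta(C)=\sup_r\,\inf\Theta(U_r),\qquad\overline\theta(C)=\inf_r\,\sup\Theta(U_r).$$

**Theorem 8** *Let $C\subset A^*(s)$ be isolated.*

*(a) $D_+V(s;x)\ge\underline\theta(C)$.*

*(b) If $t_k\downarrow0$, $a_k\in A^*(s+t_kx)$ and $\operatorname{dist}(a_k,C)\to0$, then $\limsup_k\,(v(t_k)-v(0))/t_k\le\overline\theta(C)$.*

*In particular, if Clarke's Hypothesis holds and $A^*(s)$ is compact, then:*

$$\sup_{C\text{ isolated}}\underline\theta(C)\le D_+V(s;x)\le D^+V(s;x)\le\overline\theta(A^*(s)).$$

**Proof.** Fix $r$ so small that the data are defined on $\overline{U_r}$ and $W=W_r$ satisfies $\overline W\cap A^*(s)=C$. In case (a), let $\gamma$ be a real number above $D_+V(s;x)$. In case (b), let it be a real number below the upper limit. It suffices to find $\theta\in\Theta(U_r)$ with $\theta<\gamma$ in case (a) and $\theta>\gamma$ in case (b).

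*Step 1: a penalized objective with an interior maximum.* Let:

$$P_N=f-\frac N2\Big(\sum_i(g_i^+)^2+|h|^2\Big).$$

For fixed $t$ and compact $K\subset A$, the maximum of $P_N(\cdot,t)$ over $K$ decreases, as $N\to\infty$, to the supremum of $f(\cdot,t)$ over $K\cap D(s+tx)$.

The boundary of $W$ contains no optimal solution. Hence $P_{N_0}(\cdot,0)<v(0)$ on it for some $N_0$. By continuity, and monotonicity in $N$, there is $t_0\in(0,r)$ such that:

$$P_N-\gamma t<v(0)\quad\text{on }\operatorname{bd}W\times[0,t_0],\text{ for all }N\ge N_0.\tag{4}$$

In case (a), choose $\bar t\in(0,t_0]$ with $v(\bar t)-\gamma\bar t<v(0)$, and let $Q=W\times(0,\bar t)$. For large $N$ we have $P_N-\gamma t<v(0)$ on the top $\overline W\times\{\bar t\}$. Let $c_0$ be the maximum of $P_N-\gamma t$ over the top and the side of $Q$. Then $c_0<v(0)$, while $P_N-\gamma t=v(0)$ on $C\times\{0\}$. Put $\varphi(t)=\gamma t+\sigma/t$.

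In case (b), choose $k$ with $\bar t=t_k\le t_0$, $a_k\in W$ and $v(\bar t)-\gamma\bar t>v(0)$, and define $Q$ in the same way. Let $c_0$ be the maximum of $P_N-\gamma t$ over the bottom and the side of $Q$. The maximum over the bottom tends to $v(0)$ as $N\to\infty$. By (4), for large $N$ the number $c_0$ is smaller than $v(\bar t)-\gamma\bar t$, which is the value at $(a_k,\bar t)$. Put $\varphi(t)=\gamma t+\sigma/(\bar t-t)$.

In both cases $P_N-\gamma t$ exceeds $c_0$ at some point of $Q$. For small $\sigma>0$, so does:

$$\Psi=P_N-\varphi(t).$$

Moreover $\Psi\le P_N-\gamma t$, and $\Psi\to-\infty$ at the remaining face of $Q$. Hence $\{z\in Q:\Psi\ge c\}$ is compact for every $c>c_0$. Note that $\varphi'<\gamma$ in case (a) and $\varphi'>\gamma$ in case (b).

*Step 2: the multiplier.* Let $\hat z=(\hat a,\hat t)$ maximize $\Psi$ on $Q$, and set:

$$\lambda=Ng^+(\hat z),\qquad\mu=Nh(\hat z),\qquad\theta=\varphi'(\hat t).$$

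The function $f-\Psi$ is a $C^1$ function of the Lipschitz map $(g,h,t)$. The inequality $\Psi(z)\le\Psi(\hat z)$ therefore gives:

$$L(z,\lambda,\mu)-L(\hat z,\lambda,\mu)\le\theta(t-\hat t)+o(|z-\hat z|),$$

which is condition (i) of Definition 4.

For condition (ii), let $\widetilde\Psi=\Psi-\Pi$, where:

$$\Pi(z)=\sum_i\big(g_i^+(z)^2-g_i^+(\hat z)^2\big)^2+|h(z)-h(\hat z)|^2+(t-\hat t)^2.$$

Almost everywhere, $\nabla\widetilde\Psi$ is the row $\omega$ with:

$$\begin{aligned}
\lambda_i(z)&=g_i^+(z)\big(N+4g_i^+(z)^2-4g_i^+(\hat z)^2\big),\\
\mu(z)&=Nh(z)+2(h(z)-h(\hat z)),\\
\theta(z)&=\varphi'(t)+2(t-\hat t).
\end{aligned}$$

For small $\eta>0$, the open set $E=\{z\in Q:\widetilde\Psi>\Psi(\hat z)-\eta\}$ contains $\hat z$ and has compact closure in $Q$. On $E$ we have $\Pi<\eta$. So if $\eta$ is small enough, the three functions are within $\varepsilon$ of $(\lambda,\mu,\theta)$ on $E$, and $\lambda(z)\ge0$ there. Lemma 16(i) shows that the required integrals vanish. This proves (a) and (b).

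The last assertion follows from Lemma 2. ■

Under a qualification the multipliers converge as $r\to0$, and $A^*(s)$ need not be compact. Let $\mathcal J(a^*)$ be the set of limits of the Jacobians $\nabla(f,g,h)(z)$ as $z\to(a^*,0)$ with $t>0$. Let $K(a^*)$ consist of the vectors $(\lambda_0,\lambda,\mu,\theta)$ with $\lambda_0\ge0$, $\lambda\ge0$ and $\lambda g(a^*,s)=0$ that satisfy:

(i′) the vector $\theta e$ is a limiting supergradient of $\lambda_0f-\lambda g-\mu h$ at $z=(a^*,0)$;

(ii′) for some probability measure on the matrices $M\in\mathcal J(a^*)$, if the row $(\lambda_0,-\lambda,-\mu)M-\theta e$ is appended to $M$, every minor that uses this row has mean zero.

Let $\Theta_b(a^*)$ be the set of $\theta$ that occur with $\lambda_0=1$.

**Corollary 9** *Assume Clarke's Hypothesis. Suppose that for each $a^*\in A^*(s)$, every element of $K(a^*)$ with $\lambda_0=0$ has $(\lambda,\mu)=0$. Then (3) holds with $\Theta_b$ in place of $\Theta_{Cl}$. In particular, (2) implies (3), and the limiting qualification implies the limiting bounds.*

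**Proof.** Fix $a^*\in A^*(s)$ and a small $r>0$. Replace $f$ by:

$$f_r=f-\big((|a-a^*|-r)^+\big)^2.$$

This leaves $V(s)$ unchanged and does not increase $V$ elsewhere. The solution set at $s$ becomes the compact set $C=A^*(s)\cap\overline B(a^*,r)$. On the corresponding $U_r$ we have $|a-a^*|<2r$ and $|\nabla f_r-\nabla f|\le2r$.

Let $\gamma>D_+V(s;x)$. By Theorem 8(a), the modified program has a balanced multiplier $(\lambda^r,\mu^r,\theta^r)$ on $U_r$ with $\theta^r<\gamma$. Divide $(1,\lambda^r,\mu^r,\theta^r)$ by $|(1,\lambda^r,\mu^r)|$. By condition (i) the result is bounded. Along a sequence $r\to0$ it converges to some $(\lambda_0,\lambda,\mu,\theta)$ with $|(\lambda_0,\lambda,\mu)|=1$.

Condition (ii) forces $\lambda_i^r=0$ for the inactive constraints when $r$ is small. Condition (i) gives (i′) in the limit (see Section 5.1). For (ii′), take $\varepsilon=r$ and consider the distribution of $\nabla(f,g,h)(z)$ when $z$ is uniform on $E$. Any weak limit of these distributions is carried by $\mathcal J(a^*)$ and satisfies (ii′), because minors are polynomials. The hypothesis now gives $\lambda_0>0$, so $\inf\Theta_b(a^*)\le\theta/\lambda_0\le\gamma$.

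For the upper bound, let $\gamma<D^+V(s;x)$ and take $a_k\to a^*$ from Lemma 2. For each $r$, the points $a_k$ are eventually optimal in the modified program, with unchanged values. Repeat the argument with Theorem 8(b).

The last assertion follows from (i′) and the chain rule in Section 5.1. ■

We do not claim that (ii′) narrows the limiting bounds when the limiting qualification holds. The gains over those bounds come from the next two theorems.

### 3.2 Bounds by Ratios of Determinants

The essential lower limit at $C$ is the limit, as $r\to0$, of the essential infimum over $U_r$. The essential upper limit is defined similarly.

**Theorem 10** *Let $C\subset A^*(s)$ be isolated. If a bracket is a forward orientation on some $U_r$, then $\underline\theta(C)\ge\operatorname{ess\,lim\,inf}\,[f]/[t]$. Consequently:*

$$D_+V(s;x)\ge\operatorname*{ess\,lim\,inf}_{z\to C\times\{0\}}\frac{[f]}{[t]}.\tag{5}$$

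*If a bracket is a backward orientation on some $U_r$, then $\overline\theta(C)\le\operatorname{ess\,lim\,sup}\,[f]/[t]$. If in addition $C=A^*(s)$ and Clarke's Hypothesis holds, then:*

$$D^+V(s;x)\le\operatorname*{ess\,lim\,sup}_{z\to C\times\{0\}}\frac{[f]}{[t]}.\tag{6}$$

**Proof.** Suppose the orientation is forward and $[f]\ge\gamma[t]$ a.e. on $U_r$. Let $(\lambda,\mu,\theta)$ be balanced on $U_r$. In Definition 4(ii), combine the minors with rows $\nabla h_1,\dots,\nabla h_q,\omega$, using the coefficients $\xi_I$. This gives:

$$\int_E\theta(z)[t]=\int_E[f]-\sum_i\int_E\lambda_i(z)[g_i]\ \ge\ \gamma\int_E[t].$$

Since $[t]>0$ a.e., we get $\theta+\varepsilon\ge\gamma$ for every $\varepsilon>0$. Thus $\inf\Theta(U_r)\ge\gamma$. For a backward orientation the inequalities are reversed. Now apply Theorem 8. ■

The sign condition cannot be replaced by $[t]\ne0$. For $f=0$ and $h=|a|+s$ we have $|[t]|=1$ and $[f]=0$ a.e., but the program is infeasible for $s>0$.

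Like Clarke's gradient, Theorem 10 ignores null sets. If the signs are uniform, it is enough to know averages. For a ball $B\subset\mathbb R^n\times(0,1)$, a choice $a$ and $r>0$, let $\langle\phi\rangle$ denote the mean of $[\phi]$ over the ball $(a,0)+rB$.

**Theorem 11** *(a) Let $a^*\in A^*(s)$, and take limits as $r\to0$ with $a=a^*$. Suppose there are a bracket and $\delta>0$ such that, for every $B$ and every $i$ active at $a^*$, $\liminf\langle t\rangle\ge\delta$ and $\limsup\langle g_i\rangle\le-\delta$. Then:*

$$D_+V(s;x)\ge\inf_B\,\liminf\frac{\langle f\rangle}{\langle t\rangle}.$$

*(b) Assume Clarke's Hypothesis, and take limits as $(a,r)\to(a^*,0)$. Suppose each $a^*\in A^*(s)$ has a bracket and a $\delta>0$ such that, for every $B$ and every $i$ active at $a^*$, $\liminf\langle t\rangle\ge\delta$ and $\liminf\langle g_i\rangle\ge\delta$. Then:*

$$D^+V(s;x)\le\sup_{a^*\in A^*(s)}\,\sup_B\,\limsup\frac{\langle f\rangle}{\langle t\rangle}.$$

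**Proof.** (a) Let $\gamma$ be the right-hand side, which is finite. Let $t_k\downarrow0$ realize $D_+V(s;x)$. Write $F=(f,g,h)$, keeping only the active inequalities, and put:

$$F_k(y,t)=\frac{F(a^*+t_ky,\,t_kt)-F(a^*,0)}{t_k}.$$

These maps have a common Lipschitz constant. Along a subsequence they converge, locally uniformly on $\mathbb R^n\times[0,1]$, to a Lipschitz map $(\hat f,\hat g,\hat h)$.

Form brackets with $\hat h$ and the same coefficients. The mean over $B$ of a minor of $\nabla F_k$ equals the mean over $(a^*,0)+t_kB$ of that minor of $\nabla F$. By Lemma 16(ii) and Lebesgue's differentiation theorem, we have a.e., for some constant $M$:

$$\delta\le[t]\le M,\qquad[\hat g_i]\le-\delta,\qquad[\hat f]\ge\gamma[t].$$

For large $K$, the functions:

$$|y|-Kt,\qquad\gamma t-\hat f,\qquad\hat g_i+\delta t/M$$

therefore have nonpositive brackets. They vanish at the origin, as does $\hat h$. Proposition 7 gives a point $y$ with:

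$$\hat h(y,1)=0,\qquad\hat g(y,1)<0,\qquad\hat f(y,1)\ge\gamma.$$

It remains to solve the original equalities exactly. The bracket $[t]$ is a fixed combination of the $q\times q$ minors of $\nabla_y\hat h(\cdot,t)$. For almost every $t$, it is at least $\delta$ a.e. in $y$. By Lemma 16(ii) the same holds for every $t\in[0,1]$. Proposition 17 then gives $y_k\to y$ with $h(a^*+t_ky_k,t_k)=0$ for large $k$. (If $q=0$, take $y_k=y$.)

For large $k$ these points satisfy the active inequalities because $\hat g(y,1)<0$, and the others by continuity. Hence $v(t_k)\ge v(0)+\gamma t_k+o(t_k)$.

(b) We may assume $D^+V(s;x)>-\infty$. Take $t_k$ and $a_k\to a^*$ from Lemma 2, and let $\gamma=\sup_B\limsup\langle f\rangle/\langle t\rangle$ at this $a^*$. Use the maps:

$$F_k(y,t)=\frac{F(a_k+t_ky,\,t_kt)-F(a_k,t_k)}{t_k}.$$

A limit now satisfies $\delta\le[t]\le M$, $[\hat g_i]\ge\delta$ and $[\hat f]\le\gamma[t]$ a.e. The functions:

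$$|y|-K(1-t),\qquad\gamma(t-1)-\hat f,\qquad\hat g_i+\delta(1-t)/M$$

have nonnegative brackets and vanish at $(0,1)$, as does $\hat h$. The second half of Proposition 7 gives $y$ with $\hat h(y,0)=0$, $\hat g(y,0)<0$ and $\hat f(y,0)\ge-\gamma$.

Since $h(a_k,t_k)=0$ and $g(a_k,t_k)\le0$, Proposition 17 yields $y_k\to y$ with $a_k+t_ky_k\in D(s)$ for large $k$. Therefore $v(0)\ge v(t_k)-\gamma t_k+o(t_k)$. ■

Part (a) is unaffected by the values of the brackets on any set of density zero at $(a^*,0)$. The orientation may thus be reversed on open sets that accumulate at the optimum.

By Lemma 16(ii), all the limits of averages in the theorem depend only on the limits of the rescaled maps. They are therefore unchanged if we add to the data Lipschitz terms that are $o(t)$ uniformly in $a$.

### 3.3 Differentiability of the Value Function

When Cramer's ratio has a limit, the bounds coincide. The result is an envelope theorem resembling l'Hôpital's rule, since both determinants may tend to zero.

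**Corollary 12** *Assume Clarke's Hypothesis and that $A^*(s)$ is finite. Suppose that near each $a^*\in A^*(s)$ there are a forward and a backward orientation whose ratios $[f]/[t]$ have the same finite essential limit $\theta(a^*)$. Then:*

$$V'(s;x)=\max_{a^*\in A^*(s)}\theta(a^*).$$

**Proof.** Apply Theorem 10 to each singleton. The lower bound is (5). The upper bound follows from Lemma 2 and Theorem 8(b). ■

A Lagrange multiplier need not exist at the optimum. For $f=a$ and $h=(a-s)^3$ there is none at any state. At $s=0$ and $x=1$ we nevertheless have $[f]=[t]=3(a-t)^2$, and the corollary gives the correct derivative $1$.

The next example is solvable by hand, so that the different bounds can be compared.

**Example 13** Let $A=\mathbb R^2$, $S=\mathbb R$, $c>0$ and $d\in\{1,3\}$. Consider, at $s=0$ and in the direction $x=1$:

$$f=a_2^d,\qquad h_1=a_1^d+c|a_2|^d,\qquad h_2=a_2^d+c|h_1|-s.$$

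Each state has one feasible point, and $V(s)=s$. With $\xi=1$ we have $[t]=d^2(a_1a_2)^{d-1}>0$ a.e. Since $f-t=h_2-c|h_1|$, also $[f]=[t]$. Both (5) and (6) are exact for all $c$ and $d$.

*(a) Clarke's bounds.* Let $d=1$. The rows of $\nabla_ah$ are $(1,c\sigma)$ and $(c\tau,1+c^2\sigma\tau)$, and all four pairs of signs $(\sigma,\tau)$ occur near the origin. An average of these matrices has determinant $1+c^2\operatorname{cov}(\sigma,\tau)$, and the associated shadow price is its reciprocal. For $c<1$ the bounds (3) are $1/(1+c^2)$ and $1/(1-c^2)$. For $c\ge1$ the GMFCQ fails.

*(b) Degeneracy.* Let $d=3$. At each point $(0,t)$ the gradient of $L$ is $\mu_2e$, whatever $\mu$ is. The limiting qualification fails, and every real $\theta$ satisfies Definition 4(i) on every $U_r$. The exact bounds thus come from condition (ii). Metric subregularity and Robinson stability also fail: at $a=(a_1,0)$ and $s=0$ the constraints are violated by $O(|a_1|^3)$, while the distance to the graph of $D$ is of order $|a_1|$.

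*(c) Oscillation.* Let $d=1$ and $c<1$, and add $s^2\sin(1/s)$ to $f$. The GMFCQ holds. As $s\downarrow0$, $V'(s)$ accumulates at every point of $[0,2]$. Any estimate of the Clarke, limiting or directional subdifferential of $V$ must contain this interval. However $[f]-[t]=2t\sin(1/t)-\cos(1/t)$ has averages tending to zero, so Theorem 11 gives $V'(0;1)=1$. The theorem still applies if we add to $h$ any Lipschitz map that is $o(|s|)$ uniformly in $a$.

## 4 Applications and Extensions

### 4.1 Lipschitz Dynamic Programming

In [18], the GMFCQ is used to show that value iteration preserves the Lipschitz property. An orientation of bounded speed serves the same purpose, with no rank condition.

Let $A=S=\mathbb R^n$, $0<\beta<1$ and $V_0=0$, and let:

$$V_{j+1}(s)=\sup_{a\in D(s)}\{f(a,s)+\beta V_j(a)\}.$$

Assume that $D$ has nonempty values, and that $f$ is bounded and $\ell$-Lipschitz in each of $a$ and $s$. Then $V_j$ converges uniformly to the bounded solution $V$ of the Bellman equation.

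**Proposition 14** *Suppose there is $\kappa\ge0$ such that, for every $s$ and $x$, some forward orientation on $\mathbb R^n\times(0,1)$ satisfies $|([a_1],\dots,[a_n])|\le\kappa|x|[t]$ a.e. Then every $V_j$ is Lipschitz. If $\beta\kappa<1$, then $V$ is Lipschitz with constant $\ell(1+\kappa)/(1-\beta\kappa)$.*

**Proof.** Let $\bar a\in D(s)$. The function $|a-\bar a|-\kappa|x|t$ has a nonpositive bracket. Proposition 7, applied to this function and the $g_i$, gives a point of $D(s+x)$ within $\kappa|x|$ of $\bar a$.

The rest is the usual recursion (compare Hinderer [12]). If $V_j$ is $\ell_j$-Lipschitz, then $V_{j+1}$ is Lipschitz with constant $\ell(1+\kappa)+\beta\kappa\ell_j$. When $\beta\kappa<1$, these constants stay below the stated one. ■

### 4.2 Sobolev equality constraints

The bounds (5) and (6) involve $h$ only through minors of order $q$. These are locally integrable as soon as $\nabla h\in L^q_{loc}$, which suggests the right class of constraints.

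**Theorem 15** *Let $q\ge1$, let $f$ and $g$ be locally Lipschitz, and let $h$ be continuous. If $h$ belongs to $W^{1,q}_{loc}$ as a function of $z$, then (5) and (6) hold under the remaining hypotheses of Theorem 10.*

*For every $q\ge2$ and $1\le\alpha<q$, (5) fails for some continuous $h\in W^{1,\alpha}_{loc}$ with $n=q$, no inequality constraints, and $\det\nabla_ah\ge1$ a.e.*

**Proof.** *The bounds.* If (5) fails, there is $\gamma>D_+V(s;x)$ with $[f]\ge\gamma[t]$ a.e. on some small $U_r$. Step 1 in the proof of Theorem 8 uses only continuity. It provides $Q$, $c_0$ and $\Psi=P_N-\varphi$, with $\varphi'<\gamma$.

Choose $c_0<c_1<c_2<\max\Psi$. Let $Q'=\{z\in Q:\Psi>c_1\}$ and $\chi(u)=((u-c_2)^+)^2$. Let $h^\varepsilon$ be mollifications of $h$, and mark the objects built from them by the same superscript. They converge to $h$ uniformly on $\overline{Q'}$ and in $W^{1,q}(Q')$. For small $\varepsilon$, the function $\chi(\Psi^\varepsilon)$ has compact support in $Q'$. By Lemma 16(i) and the identity $[h_j^\varepsilon]^\varepsilon=0$:

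$$\int_{Q'}\chi'(\Psi^\varepsilon)\Big([f]^\varepsilon-N\sum_ig_i^+[g_i]^\varepsilon-\varphi'[t]^\varepsilon\Big)=0.$$

By Hölder's inequality, the $q\times q$ minors of $\nabla h^\varepsilon$ converge in $L^1(Q')$. The identity therefore holds for $h$ itself. But its integrand is then positive a.e. on $\{\Psi>c_2\}$ and zero elsewhere, a contradiction. The proof of (6) is the same, using Lemma 2 and case (b) of Step 1.

*The counterexample.* Maps of a similar kind appear in Kauhanen, Koskela and Malý [15]. We give a direct construction. Choose $\varepsilon\in(0,1)$ with $2^\alpha\varepsilon^{q-\alpha}<1$.

On the closed unit ball of $\mathbb R^q$, let $\Phi(y)=\rho(|y|)y/|y|$. Here $\rho$ rises linearly from $0$ to $2$ on $[0,\varepsilon]$ and falls linearly to $1$ on $[\varepsilon,1]$. The map $\Phi$ is Lipschitz, is the identity on the unit sphere, and satisfies $|\Phi(y)-y|\le2$. It equals $2y/\varepsilon$ for $|y|<\varepsilon$, and $\det\nabla\Phi\le-1$ for $\varepsilon<|y|<1$.

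Let $A$ be the open unit ball and $R$ the reflection in the first coordinate. Start from the fold $H_0(a)=(|a_1|,a_2,\dots,a_q)$ and the set $O_0=A\cap\{a_1<0\}$. Suppose that $H_j$ is Lipschitz, that $\nabla H_j=(2/\varepsilon)^jR$ on an open set $O_j\subset O_0$, and that $\det\nabla H_j\ge1$ a.e. outside $O_j$.

By Vitali's theorem, cover almost all of $O_j$ with disjoint closed balls $\overline B(b,\sigma)\subset O_j$ on which $2(2/\varepsilon)^j\sigma\le2^{-j-2}|a_1|$. On each ball put:

$$H_{j+1}(a)=H_j(b)+(2/\varepsilon)^j\sigma R\,\Phi\Big(\frac{a-b}{\sigma}\Big),$$

and put $H_{j+1}=H_j$ elsewhere. The modifications vanish on the boundaries of the balls and have a common Lipschitz constant, so $H_{j+1}$ is Lipschitz. The induction hypothesis holds with $O_{j+1}$ the union of the balls $B(b,\varepsilon\sigma)$. Moreover:

$$|O_j|=\varepsilon^{jq}|O_0|,\qquad|H_{j+1}-H_j|\le2^{-j-2}|a_1|,\qquad\int_A|\nabla H_{j+1}-\nabla H_j|^\alpha\le K(2^\alpha\varepsilon^{q-\alpha})^j,$$

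with $K$ independent of $j$.

Hence $H_j$ converges, uniformly and in $W^{1,\alpha}$, to a map $H$ with $|H-H_0|\le|a_1|/2$. Since $H=H_j$ outside $O_j$, we have $\det\nabla H\ge1$ a.e. The first component of $H$ is at least $|a_1|/2$, and $H$ vanishes only at the origin.

Take $f=0$ and $h(a,s)=H(a)+(s,0,\dots,0)$, at $s=0$ with $x=1$. Then $A^*(0)=\{0\}$ and the right side of (5) is $0$. But $V(s)=-\infty$ for $s>0$. ■

## 5 Appendix: Mathematical Tools

### 5.1 Derivatives and supergradients

The Dini derivatives $D^+V(s;x)$ and $D_+V(s;x)$ are the upper and lower limits of $(V(s+tx)-V(s))/t$ as $t\downarrow0$. When they agree, their value is $V'(s;x)$.

A vector $\zeta$ is a *Fréchet supergradient* of a locally Lipschitz function $\phi$ at $z$ if:

$$\phi(z')\le\phi(z)+\zeta\cdot(z'-z)+o(|z'-z|).$$

It is a *limiting supergradient* if it is a limit of Fréchet supergradients at points tending to $z$. Limiting supergradients belong to Clarke's gradient.

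We use two facts from Rockafellar and Wets [23]. First, let $F$ be locally Lipschitz, let $(\nu_k,z_k,\zeta_k)\to(\nu,z,\zeta)$, and let $\zeta_k$ be a Fréchet supergradient of $\nu_k\cdot F$ at $z_k$. Then $\zeta$ is a limiting supergradient of $\nu\cdot F$ at $z$ (by Proposition 9.24). Second, every limiting supergradient of $(a,t)\mapsto\phi(a,s+tx)$ at $(a^*,0)$ has the form $(\zeta,\sigma\cdot x)$, where $(\zeta,\sigma)$ is a limiting supergradient of $\phi$ at $(a^*,s)$ (Theorem 10.6).

### 5.2 Minors and degree

The following facts are classical. See Dacorogna ([6], Chapter 8) for (i) and (ii), and Fonseca and Gangbo [7] for (iii).

**Lemma 16** *(i) Let $\phi_0,\dots,\phi_l$ be locally Lipschitz on an open set $Q$, one of them with compact support. Then every minor of order $l+1$ of $\nabla(\phi_0,\dots,\phi_l)$ has integral zero over $Q$. In particular, if $\Psi$ is locally Lipschitz and $E=\{\Psi>c\}$ has compact closure in $Q$, every minor of order $l+1$ of $\nabla(\Psi,\phi_1,\dots,\phi_l)$ has integral zero over $E$, for any locally Lipschitz $\phi_1,\dots,\phi_l$ (take $\phi_0=(\Psi-c)^+$).*

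*(ii) If maps with a common Lipschitz constant converge locally uniformly, the minors of their Jacobians converge to those of the limit, locally in the weak-star topology of $L^\infty$.*

*(iii) Let $H$ be a Lipschitz map from a closed ball $B\subset\mathbb R^q$ to $\mathbb R^q$, with no zero on the boundary. If $\rho$ is a continuous probability density supported close enough to $0$, then $\int_B\rho(H)\det\nabla H$ is the degree of $H$ on $B$ at $0$. If this degree is nonzero, every continuous map uniformly close enough to $H$ has a zero in $B$.*

### 5.3 Stability of solutions of oriented systems

For $n=q$, the next result follows from Reshetnyak's theorem on mappings of bounded distortion [21]. For $n>q$, its hypothesis resembles a calibration of the level sets in the sense of Harvey and Lawson [11]. No single minor is required to keep its sign.

**Proposition 17** *Let $1\le q\le n$, and let $H:\mathbb R^n\to\mathbb R^q$ be Lipschitz with $H(y_0)=0$. Suppose that for some constants $\zeta_I$ and $\delta>0$:*

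$$J=\sum_{|I|=q}\zeta_I\det\nabla_IH\ge\delta\quad\text{a.e.}$$

*If continuous maps $H_k$ converge to $H$ uniformly near $y_0$, then for large $k$ they have zeros $y_k$ with $y_k\to y_0$.*

**Proof.** Take $y_0=0$, let $\ell$ be the Lipschitz constant, and let $B_R$ be the ball of radius $R$ about $0$. The positive constants $c_1,c_2,\dots$ depend only on $n$, $q$, $\ell$, $\zeta$ and $\delta$.

For each $I$ write $y=(y',y'')$, where $y'$ consists of the coordinates in $I$. Let $X$ be a smooth vector field on $\mathbb R^q$, and let $\phi$ be Lipschitz with compact support. Apply Lemma 16(i) with $H_j$ replaced by $\phi X_j(H)$, and sum over $j$. For every $y''$ this gives:

$$\int\phi\,(\operatorname{div}X)(H)\det\nabla_IH\,dy'=-\int X(H)\cdot(\operatorname{cof}\nabla_IH)\nabla_I\phi\,dy'.\tag{7}$$

*Step 1: the size of the set where $H$ is small.* Let $\rho$ be a smooth radial probability density on $\mathbb R^q$ that is positive exactly on the open unit ball. Let $\rho_\varepsilon(u)=\varepsilon^{-q}\rho(u/\varepsilon)$. For $0<\varepsilon\le R$ define:

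$$\psi_{R,\varepsilon}(u)=\int e^{-|y|/R}\rho_\varepsilon(H(y)-u)\,J(y)\,dy.$$

Use (7) with $X$ equal to $\rho_\varepsilon(\cdot-u)$ times a coordinate vector, and with $\phi=e^{-|y|/R}$, which is allowed by truncation. Since $J\ge\delta$, we obtain:

$$|\nabla\psi_{R,\varepsilon}|\le\frac{c_1}{R}\,\psi_{R,\varepsilon}.$$

By Gronwall's inequality, $\psi_{R,\varepsilon}$ varies by at most a fixed factor on the ball $|u|\le(\ell+1)R$. Its integral over that ball is at least $\int_{B_R}e^{-|y|/R}J$ and at most $\int e^{-|y|/R}J$. Both are comparable to $R^n$. Hence:

$$c_2R^{n-q}\le\psi_{R,\varepsilon}(0)\le c_3R^{n-q}.\tag{8}$$

The upper bound in (8) gives, for $\varepsilon\le R/2$:

$$|\{y\in B_R:|H(y)|\le\varepsilon\}|\le c_4R^{n-q}\varepsilon^q.\tag{9}$$

In particular $|H|^{1-q}$ is locally integrable.

For $|y|\ge KR$ we have $e^{-|y|/R}\le e^{-K/2}e^{-|y|/(2R)}$. This region therefore contributes at most $e^{-K/2}c_3(2R)^{n-q}$ to $\psi_{R,\varepsilon}(0)$. For a large $K$, independent of $R$ and $\varepsilon$, that is less than half the lower bound in (8). As $R$ is arbitrary:

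$$\liminf_{\varepsilon\to0}\int_{B_r}\rho_\varepsilon(H)\,J>0\quad\text{for every }r>0.\tag{10}$$

*Step 2: a slice with nonzero degree.* Fix $r>0$. Let $\chi\ge0$ be smooth, compactly supported in $B_r$, and equal to $1$ on $B_{r/2}$. By (10), there is an $I$ for which the integral over $y''$ of:

$$d_\varepsilon(y'')=\int\chi\,\rho_\varepsilon(H)\det\nabla_IH\,dy'$$

does not tend to zero. (If $n=q$, the variable $y''$ is absent.)

Let $X_\varepsilon$ be the smooth radial field with divergence $\rho_\varepsilon$. It satisfies $|X_\varepsilon(u)|\le c_5|u|^{1-q}$, and its value at $u$ does not depend on $\varepsilon$ once $\varepsilon\le|u|$. By (7) with $\phi=\chi$ and dominated convergence, $d_\varepsilon(y'')$ has a limit $d(y'')$ for almost every $y''$. The same formula bounds $|d_\varepsilon|$ by a multiple of $\int|\nabla\chi||H|^{1-q}dy'$, which is integrable in $y''$. Consequently $d\ne0$ on a set of positive measure.

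By (9) and Fatou's lemma, for almost every $y''$ there is a sequence $\varepsilon_j\to0$ with:

$$|\{y':(y',y'')\in B_{2r},\ |H(y',y'')|\le\varepsilon_j\}|=O(\varepsilon_j^q).\tag{11}$$

Fix such a $y''$ with $d(y'')\ne0$. For large $j$, each zero of $H$ in this slice of $\overline{B_r}$ is the center of a $q$-dimensional ball of radius $\varepsilon_j/\ell$ inside the set in (11). So these zeros are finite in number.

Enclose the zeros $w_i$ that lie in $B_r$ in disjoint closed balls of the slice, contained in $B_r$. Let $\deg_i$ be the degrees of $H(\cdot,y'')$ on these balls. By (11), the measures $\rho_{\varepsilon_j}(H)|\det\nabla_IH|\,dy'$ have bounded mass on the slice of $\overline{B_r}$, and they concentrate at the zeros. Lemma 16(iii) gives:

$$d(y'')=\sum_i\chi(w_i)\deg_i.$$

Some degree is therefore nonzero. For small $r$, it follows that $H_k$ has a zero in $B_r$ for all large $k$. Since $r$ is arbitrary, the zeros can be chosen to converge to $0$. ■

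## References

[1] K. Bai, J. J. Ye, Directional subdifferential of the value function, arXiv:2211.12597.

[2] K. Bai, J. J. Ye, Directional derivative of the value function for parametric set-constrained optimization problems, arXiv:2311.03604.

[3] J. M. Ball, Convexity conditions and existence theorems in nonlinear elasticity, *Arch. Rational Mech. Anal.* 63 (1977) 337-403.

[4] J. Bolte, E. Pauwels, C. Traoré, The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] B. Dacorogna, *Direct Methods in the Calculus of Variations*, second edition, Springer, 2008.

[7] I. Fonseca, W. Gangbo, *Degree Theory in Analysis and Applications*, Oxford University Press, 1995.

[8] J. Gauvin, F. Dubeau, Differential properties of the marginal function in mathematical programming, *Math. Programming Study* 19 (1982) 101-119.

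[9] M. S. Gowda, Inverse and implicit function theorems for H-differentiable and semismooth functions, *Optim. Methods Softw.* 19 (2004) 443-461.

[10] H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, *SIAM J. Control* 12 (1974) 229-236.

[11] R. Harvey, H. B. Lawson, Calibrated geometries, *Acta Math.* 148 (1982) 47-157.

[12] K. Hinderer, Lipschitz continuity of value functions in Markovian decision processes, *Math. Methods Oper. Res.* 62 (2005) 3-22.

[13] A. D. Ioffe, A Lagrange multiplier rule with small convex-valued subdifferentials for nonsmooth problems of mathematical programming involving equality and nonfunctional constraints, *Math. Programming* 58 (1993) 137-145.

[14] A. D. Ioffe, J.-P. Penot, Subdifferentials of performance functions and calculus of coderivatives of set-valued mappings, *Serdica Math. J.* 22 (1996) 359-384.

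[15] J. Kauhanen, P. Koskela, J. Malý, Mappings of finite distortion: discreteness and openness, *Arch. Rational Mech. Anal.* 160 (2001) 135-151.

[16] W. Mao, J. J. Ye, Directional subdifferentials of the value function in Asplund spaces, arXiv:2608.20241.

[17] E. J. McShane, The Lagrange multiplier rule, *Amer. Math. Monthly* 80 (1973) 922-925.

[18] O. Morand, K. Reffett, S. Tarafdar, Generalized envelope theorems with applications to dynamic programming, preliminary draft. Published as: Generalized envelope theorems: applications to dynamic programming, *J. Optim. Theory Appl.* 176 (2018) 650-687. Theorem numbers refer to the draft.

[19] B. S. Mordukhovich, N. M. Nam, N. D. Yen, Subgradients of marginal functions in parametric mathematical programming, *Math. Programming* 116 (2009) 369-396.

[20] J.-S. Pang, D. Ralph, Piecewise smoothness, local invertibility, and parametric analysis of normal maps, *Math. Oper. Res.* 21 (1996) 401-426.

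[21] Yu. G. Reshetnyak, *Space Mappings with Bounded Distortion*, American Mathematical Society, 1989.

[22] R. T. Rockafellar, Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming, *Math. Programming Study* 17 (1982) 28-66.

[23] R. T. Rockafellar, R. J-B Wets, *Variational Analysis*, Springer, 1998.

[24] S. K. Vodop'yanov, V. M. Gol'dshtein, Quasiconformal mappings and spaces of functions with generalized first derivatives, *Siberian Math. J.* 17 (1976) 399-411.

[25] J. J. Ye, Nondifferentiable multiplier rules for optimization and bilevel optimization problems, *SIAM J. Optim.* 15 (2004) 252-274.
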